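# How Many Epochs Does It Take to Read a Token? Sharp Exponents for Kernel Fine-tuning of Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Raskutti (2026) explain short fine-tuning runs through the neural tangent kernel (NTK) of a decoder without positional encoding. Their guarantee treats the Hilbert norm of the task as a constant. We determine how this norm grows with the context length $T$ for a basic task that depends on word order: approximately reporting the token at position $i$. Up to factors polylogarithmic in $T$, the logarithm of the required norm, and of the required number of epochs, is
$$i\,(1-i/T)^{1/3}\ \text{ with two layers},\qquad i\,(1-i/T)^{1/2}\ \text{ with any fixed number }L\ge3\text{ of layers}.$$
Reading the previous token is therefore impossible with one layer, takes $\exp\tilde\Theta(T^{2/3})$ epochs with two, and takes $\exp\tilde\Theta(T^{1/2})$ with three or more. The square-root lower bound also holds on random text, for counting bigrams, and for the empirical NTK of a finite analytic decoder at arbitrary pretrained weights.

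## 1 Introduction

Early stopping theory gives a simple account of fine-tuning. If the difference between the target and the pretrained function has moderate norm in the reproducing kernel Hilbert space (RKHS) of the NTK, a short run of gradient descent learns it. Sun and Raskutti (2026) develop this account for transformers and obtain an $O(N^{-1/2})$ risk bound from $N$ samples. The task enters through the constant $C_{\mathcal H}=\|f_{\rm tgt}-f_{\rm PT}\|_{\mathcal H}$.

Their decoder has no positional encoding, and it scales attention scores by $1/d$, so attention becomes uniform at large width. Word order then reaches the output only through repeated averaging over prefixes. They also allow a new head to be attached after any number of layers. This suggests a question: *how expensive is word order in this RKHS, and how much does each retained layer help?*

Our contributions are as follows.

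1. We find the cost of reading each position at each fixed depth, up to logarithmic factors in the exponent (Theorem 1). The third layer improves the exponent, and later layers do not.
2. On random text, we show that the explained variance grows at most logarithmically with the norm (Theorem 2). The reason is that a function of norm $M$ sees a window of text essentially only through its subsequences of length $O(\log M)$ (Lemma 2).
3. We derive matching bounds on the number of epochs, and a sample lower bound valid for every stopping rule (Section 5).

## 2 RELATED WORK

**Kernel view of transformers.** The NTK is due to Jacot et al. (2018). Its limits for attention were derived by Yang (2020) and Hron et al. (2020), and uniform attention under $1/d$ scaling is known from that work. The closest learnability bounds are those of Lavie et al. (2024). They use permutation symmetry of a block with random positional encodings to obtain sample requirements of order $T^k$ for suitable degree-$k$ targets. Our targets have degree one or two, yet their cost is superpolynomial. Davidovich and Ringel (2026) bound the computational complexity of infinite-width transformer predictors. For fully connected ReLU kernels, depth does not change the RKHS (Bietti and Bach, 2021).

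**Position without positional encoding.** Causal masking can supply position (Haviv et al., 2022). Kazemnejad et al. (2023) obtain $1/j$ at position $j$ by averaging a start token, and our constructions begin with this step. Hahn (2020) and Barbero et al. (2024) show that single tokens lose influence in long contexts. Chowdhury (2026) computes influence profiles from powers of the averaging matrix; see also Herasimchyk et al. (2026) and Duerinckx et al. (2026). An influence of order $1/T$ forces only a polynomial norm. Kozachinskiy et al. (2026) prove indexing lower bounds for causal architectures of small size, whereas our bounds allow infinite width.

**Techniques.** Lemma 2 is a discrete Chen–Fliess expansion (Fliess, 1981), a tool applied to recurrent networks by Fermanian et al. (2021). Writing attention as a recurrence follows Katharopoulos et al. (2020). We then use the polynomial method (Nisan and Szegedy, 1994; Paturi, 1992). Interpolation at integers near $K/a^2$ appears in Zhandry (2012) and Aaronson et al. (2020). Lemma 6 is a Müntz-type approximation with repeated exponents, related to von Golitschek's construction (see Borwein and Erdélyi, 1995).

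## 3 BASIC SETUP AND PRELIMS

### 3.1 Network structure

The vocabulary is finite and contains $0$, $1$ and a start token $\vdash$. A *word* begins with $\vdash$ and contains it nowhere else. Inputs lie in $\mathcal X_T$, the set of words of length $T\ge4$. Prefix averaging is the operator
$$(Ag)(w)=\frac1{|w|}\sum_{j\le|w|}g(w_1\cdots w_j).$$
On kernels, $A$ acts in both arguments.

A block of width $d$ maps $h$ to
$$z=h+\mathrm{Attn}(\mathrm{LN}\,h)+b,\qquad h'=z+W_2\,\phi\big((W_1\mathrm{LN}\,z+b_1)/\sqrt2\big).$$
Attention is causal and multi-head, with scores scaled by $1/d$. Layer normalization has no gain or stabilizing constant. Matrix entries have variance $1/\text{fan-in}$, and embeddings and biases have variance one. A linear head reads the last position after $L$ blocks.

### 3.2 Neural tangent kernel

Let $\kappa(\rho)=\mathbb E\,\phi(U)\phi(U')=\sum_k\kappa_k\rho^k$, where $U,U'$ are standard Gaussians with correlation $\rho$. The usual infinite-width rules (Yang, 2020; Hron et al., 2020) give the following recursion, which we take as the definition of the kernel.

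Start from $\Sigma_0=\Theta_0=\mathbf 1[\mathrm{last}\,w=\mathrm{last}\,w']$. Put $\nu_s(w)=\Sigma_s(w,w)^{1/2}$, and let a hat denote division by $\nu_s(w)\nu_s(w')$. With $\rho=(1+\hat\Sigma_{l+1/2})/2$,
$$\begin{aligned}
\Sigma_{l+1/2}&=\Sigma_l+A\hat\Sigma_l+1,&\Theta_{l+1/2}&=\Theta_l+A(\hat\Theta_l+2\hat\Sigma_l)+1,\\
\Sigma_{l+1}&=\Sigma_{l+1/2}+\kappa(\rho),&\Theta_{l+1}&=\Theta_{l+1/2}+\kappa(\rho)+\kappa'(\rho)\big(\rho+\tfrac12\hat\Theta_{l+1/2}\big).
\end{aligned}\tag{1}$$
The NTK is $\mathbb K_L=\Theta_L+\Sigma_L$. We write $\mathcal H$ for the RKHS of the kernel under discussion.

### 3.3 Statistical framework

We observe $N$ independent pairs with $Y_n=f_{\rm tgt}(X_n)+\zeta_n$, where $\mathbb E[\zeta_n\mid X_n]=0$ and $|\zeta_n|\le1$. The *task* is $g=f_{\rm tgt}-f_{\rm PT}$. Kernel fine-tuning starts from $f_0=f_{\rm PT}$, and one epoch is
$$f_{\tau+1}=f_\tau+\frac\epsilon N\sum_n\big(Y_n-f_\tau(X_n)\big)\mathbb K(\cdot,X_n),\qquad \epsilon=1/\sup_w\mathbb K(w,w).$$
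The $L^2$ norm under the input law is $\|\cdot\|_2$.

*Random text* means that the letters $x_2,\dots,x_T$ are independent with a fixed common law $\pi$, where $0<\pi(1)<1$. Let $\chi$ be the indicator of the letter $1$, standardized to mean zero and variance one, with $\chi(\vdash)=0$. Two tasks of unit variance are
$$g_i=\chi(x_i),\qquad g_{\rm bi}=(T-2)^{-1/2}\sum_{k=3}^T\chi(x_{k-1})\chi(x_k).$$

Throughout, $\ell=\log T$. Constants $c,C>0$ depend on the kernel and on $\pi$, but never on $T,i,N,\tau$.

## 4 THEORETICAL GUARANTEES

### 4.1 Assumptions

**Assumption 4.1.** The series $\kappa$ has radius of convergence greater than one, and $\kappa_k+\kappa_{k+1}\ge c^{k+1}$ for all $k\ge0$.

GELU satisfies this assumption (Appendix A.1). Our lower bounds hold for the following larger class of kernels.

**Definition.** An *averaging kernel of depth $L$* is a kernel $\langle\xi(w),\xi(w')\rangle$ in which
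$$m^l=A\big[G_l(\mathrm{last},m^1,\dots,m^{l-1})\big]\quad(1\le l\le L),\qquad \xi=G_{L+1}(\mathrm{last},m^1,\dots,m^L)$$
take values in real Hilbert spaces. For some $r,B>0$ and every letter $a$, each $G_l(a,\cdot)$ must be holomorphic and bounded by $B$ on the complex $r$-neighborhood of $\{(m^1,\dots,m^{l-1})(w):w\text{ a word}\}$.

**Lemma 1.** *The kernel $\mathbb K_L$ is an averaging kernel of depth $L$. So is the empirical NTK, at any fixed weights, of a finite $L$-layer softmax decoder with no positional encoding, a real-analytic activation, and a positive stabilizing constant in layer normalization.*

### 4.2 The cost of a position

**Lemma 2 (Window expansion).** *For each averaging kernel there is $c_0\in(0,1)$ with the following property. Let $1\le W\le c_0n$ and $n+W<T$, and fix all letters outside positions $n+1,\dots,n+W$. As a function of the remaining letters $v_1\cdots v_W$, every $f\in\mathcal H$ has the form*
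$$f=\sum_{k=0}^Wf^{[k]},\qquad f^{[k]}(v)=\sum_{j_1<\dots<j_k}\gamma(v_{j_1}\cdots v_{j_k}),\qquad|f^{[k]}|\le Be^{-k}\|f\|_{\mathcal H},$$
*where $\gamma$ depends on the subsequence but not on its positions.*

For $2\le i\le T-1$, define
$$\mathcal C_L(i,T)=\inf\Big\{\|f\|_{\mathcal H}:\ \max_{x\in\mathcal X_T}\big|f(x)-\mathbf 1[x_i=1]\big|\le\tfrac13\Big\},$$
$$\Lambda_2(i,T)=i\,(1-i/T)^{1/3},\qquad\Lambda_L(i,T)=i\,(1-i/T)^{1/2}\quad(L\ge3).$$

**Theorem 1.** *For $\mathbb K_L$ under Assumption 4.1, we have $\mathcal C_1(i,T)=\infty$, and for each $L\ge2$,*
$$\ell^{-C}\Lambda_L(i,T)\ \le\ \log\big(2+\mathcal C_L(i,T)\big)\ \le\ \ell^{C}\Lambda_L(i,T).$$
*The upper bound also holds with accuracy $T^{-2}$ in place of $1/3$. The lower bound holds for every averaging kernel of depth $L$.*

**Theorem 2.** *For every averaging kernel and every $f\in\mathcal H$, on random text,*
$$\|f-g_i\|_2^2\ge1-\frac{C\log(T+\|f\|_{\mathcal H})}{\Lambda_3(i,T)},\qquad\|f-g_{\rm bi}\|_2^2\ge1-\frac{C\log(T+\|f\|_{\mathcal H})}{\sqrt T}.$$
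*Conversely, for $\mathbb K_L$ with $L\ge4$, some $f$ with $\log\|f\|_{\mathcal H}\le\ell^C\sqrt T$ is within $1/T$ of $g_{\rm bi}$ on all of $\mathcal X_T$.*

*Proof sketch.* The logarithm of the norm acts as a polynomial degree.

1. By Lemma 2, the correlation of $f$ with token $j$ is locally close to a polynomial in $j$ of degree $O(\log(T+\|f\|_{\mathcal H}))$. Concentrating such a polynomial at $j=i$ requires degree of order $\Lambda_3$.
2. With two layers, the effect of exchanging adjacent letters at position $j$ of an alternating word is analytic in $1/j$ on a fixed disc. This stronger restriction forces degree about $\Lambda_2$. A polynomial in $1/j$ attains that degree.
3. The second attention layer supplies $(\log j)/j$. From this and $1/j$, a polynomial of only polylogarithmic degree recovers $j$. The third attention layer can then select position $i$ at degree about $\Lambda_3$.

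Complete proofs are in Appendices A–C.

**Remark 4.1.** Exact representation costs more than approximation. Appendix B.2 shows that $\|g_i\|_{\mathcal H}\ge ce^{ci}$. For the previous token, the constant $C_{\mathcal H}$ of Sun and Raskutti is therefore at least exponential in $T$.

## 5 Specific fine-tuning settings

### 5.1 Number of epochs

Consider the task $g=\mathbf 1[x_i=1]$. Let $\tau_L(i,T)$ be the least $\tau$ for which some $N$ gives $\mathbb E\|f_\tau-f_{\rm tgt}\|_2^2\le T^{-2}$ under every input law and every admissible noise.

**Corollary 1.** *For $\mathbb K_L$ with $L\ge2$,*
$$\ell^{-C}\Lambda_L\le\log\big(2+\tau_L(i,T)\big)\le\ell^C\Lambda_L,$$
*and the upper bound is attained with $\log N\le\ell^C\Lambda_L$.*

### 5.2 Arbitrary stopping rules

**Corollary 2.** *On random text, let $(g,\Lambda)$ be $(g_i,\Lambda_3)$ or $(g_{\rm bi},\sqrt T)$.*

*(a) For every averaging kernel, every sample and every $\tau$,*
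$$\|f_\tau-f_{\rm tgt}\|_2^2\ge1-C\log(T+\tau)/\Lambda.$$

*(b) For $\mathbb K_L$ with $L\ge2$, with probability at least $1-1/T$,*
$$\inf_\tau\|f_\tau-f_{\rm tgt}\|_2^2\ge1-C\ell\log^2(NT)/\Lambda.$$

Part (b) covers hold-out stopping, the rule of Raskutti et al. (2014), and oracle stopping, even with noiseless labels.

**Remark 5.1.** The results for $\mathbb K_L$ also hold for linear probing, whose kernel is $\Sigma_L$. That kernel is an averaging kernel, and the constructions use only $\mathbb K_L\succeq\Sigma_L$.

## 6 Practical Insights

The table gives the logarithm of the number of epochs, up to powers of $\log T$.

| Token to be read | $L=2$ | $L\ge3$ |
|---|---|---|
| position $i\le T/2$ | $i$ | $i$ |
| $k\le T/2$ places before the last | $T^{2/3}k^{1/3}$ | $T^{1/2}k^{1/2}$ |

Both ends of the context are easier than the middle, but the two ends differ greatly. The first few tokens cost at most quasi-polynomially many epochs. With three or more layers, the previous token is as hard as token number $\sqrt T$.

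Pretraining a fixed finite network cannot remove the lower bounds, since it changes only their constants (Lemma 1). If such a network learns a new bigram task in few epochs at sufficiently long contexts, the linearized dynamics cannot be the explanation.

## 7 DISCUSSION

Depth, position and context length together determine how long kernel fine-tuning must run, and the benefit of depth for reading a token ends at three layers.

The results have four limits. They concern linearized training with a fixed kernel, and the constants may be large for deep networks or large weights. They require an analytic activation, which excludes ReLU. The two-layer exponent is a worst-case statement over inputs. Finally, the sample bound is not matched: for the previous token on random text with $L\ge3$, we place the necessary $\log N$ only between $T^{1/4}$ and $T^{1/2}$, up to logarithms.

## Appendix A. Structure of the Kernel

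### A.1 GELU

Let $\varphi$ be the standard Gaussian density. Hermite expansion gives $\kappa_k=(\mathbb E\phi^{(k)}(U))^2/k!$. For GELU, $\phi''=\varphi-\varphi''$, and
$$\mathbb E\varphi^{(2n)}(U)=(\varphi*\varphi)^{(2n)}(0)=(4\pi)^{-1/2}(-1/2)^n(2n-1)!!.$$
Hence $\kappa_0=1/(4\pi)$, $\kappa_1=1/4$, the other odd coefficients vanish, and
$$\kappa_{2n+2}=\frac1{4\pi}\binom{2n}n\frac{(n+3/2)^2}{16^n(2n+1)(2n+2)}\asymp\frac{4^{-n}}{\sqrt{n+1}}.$$
Assumption 4.1 follows, with radius of convergence $2$.

### A.2 Proof of Lemma 1

**The limiting kernel.** We build feature maps $\sigma,\vartheta$ for $\Sigma,\Theta$. Both start as the one-hot vector of the last letter. Put $\nu=(\sigma\cdot\sigma)^{1/2}$. Attention appends $A(\sigma/\nu)\oplus1$ to $\sigma$, and $A(\vartheta/\nu)\oplus\sqrt2A(\sigma/\nu)\oplus1$ to $\vartheta$.

For the feed-forward step, put
$$y=(1\oplus\sigma/\nu)/\sqrt2,\qquad\Phi(y)=\bigoplus_k\sqrt{\kappa_k}\,y^{\otimes k},\qquad\Phi_1(y)=\bigoplus_{k\ge1}\sqrt{k\kappa_k}\,y^{\otimes(k-1)}.$$
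This step appends $\Phi(y)$ to $\sigma$, and $\Phi(y)\oplus\big[\Phi_1(y)\otimes(y\oplus\vartheta/(\sqrt2\nu))\big]$ to $\vartheta$. These features reproduce (1).

Take $m^l$ to be the averages formed in block $l$. For any letter and any bounded real values of these averages, $1\le\nu\le C$ and $|y|=1$. Extend $\sigma\cdot\sigma$ bilinearly. Each operation is then holomorphic and bounded on a uniform complex neighborhood, because $\kappa$ converges beyond radius one. By Cauchy's estimate each is Lipschitz on a smaller neighborhood, so finite compositions have the same property.

**Finite networks.** Put $E(v)=\bigoplus_nv^{\otimes n}/\sqrt{n!}$, so that $E(q)\cdot E(k)=e^{q\cdot k}$. After absorbing the score scaling into $q$, a causal softmax head equals
$$\frac{E(q)\cdot A[E(k)\otimes v]}{E(q)\cdot A[E(k)]}.$$
Use these two averages, for every head, as the state. At any state reached by a word, and for any current letter, induction over layers shows that the hidden vectors are real and uniformly bounded. The denominators are therefore bounded below. So the maps $G_l$ are jointly holomorphic and bounded in $(m,\theta)$ on a uniform neighborhood of these states and the given weights $\theta$.

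Now adjoin the states
$$\dot m^l=\nabla_\theta m^l=A[\partial_\theta G_l+\partial_mG_l\,\dot m^{<l}].$$
They are bounded, by induction on $l$. Their defining maps, and the output gradient $\partial_\theta G_{L+1}+\partial_mG_{L+1}\dot m$, are holomorphic and bounded on a smaller neighborhood. ∎

### A.3 Proof of Lemma 2

Write $f=\langle h,\xi\rangle$ and normalize $|h|=\|f\|_{\mathcal H}=1$. Appending a letter $a$ at position $j$ updates the state by the map $U_{a,j}:m\mapsto m'$, defined successively in $l$ by
$$m'^{\,l}=(1-1/j)\,m^l+G_l(a,m'^{<l})/j.$$

**Letters after the window.** Perturb the state at time $n+W$ by a small complex vector $\delta$. At every later time, the error in component $l$ is a convex combination of $\delta^l$ and errors in values of $G_l$. The latter depend only on lower components. Induction on $l$ and Cauchy's estimate bound all errors by $C|\delta|$, uniformly in $T$.

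The output is thus a holomorphic function $\Psi$ of the state at time $n+W$, bounded by $B$ on a ball of constant radius. Every filling of the window moves the state by at most $CW/n$. For small $c_0$ we may therefore center this ball at $m_*=m(x_1\cdots x_n)$.

**The window.** Adjoin a time coordinate, and set
$$s_0=(m_*,1),\qquad\Gamma_a(m,t)=\big(U_{a,nt+1}(m),\ t+1/n\big).$$
Since $n\ge1/c_0$ is large, there are constants $r_1,C_1$, independent of $c_0$, such that on the ball of radius $r_1$ about $s_0$ the maps $\Psi,\Gamma_a$ are holomorphic, $|\Psi|\le B$, and $|\Gamma_a(s)-s|\le C_1/n$.

Put $\mathcal D_aF=F\circ\Gamma_a-F$. Then
$$f=(I+\mathcal D_{v_1})\cdots(I+\mathcal D_{v_W})\Psi(s_0).$$
Expanding gives the stated form, with $\gamma(a_1\cdots a_k)=\mathcal D_{a_1}\cdots\mathcal D_{a_k}\Psi(s_0)$.

If we shrink a ball by $\delta\ge2C_1/n$, Cauchy's estimate shows that $\mathcal D_a$ multiplies the supremum norm by at most $2C_1/(n\delta)$. Apply this $k$ times with $\delta=r_1/(2k)$, which is allowed because $k\le c_0n$. We obtain
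$$|f^{[k]}|\le\binom Wk B\Big(\frac{4C_1k}{r_1n}\Big)^k\le B\Big(\frac{4eC_1c_0}{r_1}\Big)^k\le Be^{-k}$$
for $c_0$ small. ∎

## Appendix B. Lower Bounds

### B.1 A polynomial inequality

**Lemma 3.** *Let $q$ be a real polynomial of degree at most $D$, where $D\ge1$. For $1\le j\le W$ and $d=\min(j,W+1-j)$,*
$$q(j)^2\le\frac{CD}{\sqrt{dW}}\,S,\qquad S=\sum_{k=1}^Wq(k)^2.$$

*Proof.* The classical difference operator of the discrete Chebyshev polynomials,
$$q\mapsto k(W-k)\big(q(k)-q(k+1)\big)+(k-1)(W-k+1)\big(q(k)-q(k-1)\big),$$
is symmetric on $\mathbb R^W$. It maps $k^n$ to $n(n+1)k^n$ plus lower terms. Hence
$$\sum_{k<W}k(W-k)\big(q(k+1)-q(k)\big)^2\le D(D+1)S.$$
We may assume $W\ge8$ and, by symmetry, $j=d$. Some integer $k_0\in[j,j+W/4]$ has $q(k_0)^2\le4S/W$. For $j\le k<k_0$ we have $k(W-k)\ge dW/4$. Telescoping $q^2$ and applying Cauchy–Schwarz gives
$$q(j)^2\le4S/W+4S\sqrt{D(D+1)/(dW)}.\qquad∎$$

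### B.2 Lower bounds in Theorem 2

Put $D=\log(T+\|f\|_{\mathcal H})$. Let $2\le i<T'\le T$, let $\psi$ be either $1$ or $\chi(x_{T'})$, and set $b(j)=\mathbb E[f\psi\chi(x_j)]$. We claim that
$$b(i)^2\le\frac{CD}{\Lambda_3(i,T')}\Big(\sum_{2\le j<T'}b(j)^2+T^{-4}\Big).\tag2$$

This is immediate for bounded $i$. Otherwise take the window of $W=\lfloor c_0i/2\rfloor$ positions ending at $\min(T'-1,i+\lfloor W/2\rfloor)$. Lemma 2 applies to it. Position $i$ has $d\ge\min(W/2,T'-i)$, so $\sqrt{dW}\ge c\Lambda_3(i,T')$.

Condition on the letters outside the window. In $\mathbb E[f^{[k]}\chi(v_j)]$, tuples that omit $j$ contribute zero. Tuples with $j_t=j$ all contribute the same amount, which does not depend on $j$. Their number is
$$\binom{j-1}{t-1}\binom{W-j}{k-t},$$
a polynomial in $j$ of degree $k-1$. Truncating the expansion and averaging over the outside letters shows that, on the window, $b$ is within $T^{-4}$ of a polynomial of degree $O(D)$. Lemma 3 now gives (2).

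For $g_i$, take $T'=T$ and $\psi=1$, and apply Bessel's inequality. For $g_{\rm bi}$, take $T'=k$, $i=k-1$ and $\psi=\chi(x_k)$, and note that $\Lambda_3(k-1,k)\ge\sqrt k/2$. Sum over $k$ using Cauchy–Schwarz, the bound $\sum_kk^{-1/2}\le2\sqrt T$, and Bessel's inequality for the orthonormal family $\{\chi(x_j)\chi(x_k)\}_{j<k}$.

In both cases, with $\Lambda=\Lambda_3$ or $\sqrt T$ respectively,
$$|\mathbb E fg|\le\alpha\big(\|f\|_2+1/T\big),\qquad\alpha^2=CD/\Lambda\ge1/T.\tag3$$
Thus $\|f-g\|_2^2\ge1-\alpha^2-2\alpha/T\ge1-3\alpha^2$. ∎

For Remark 4.1, suppose $f=g_i$ on $\mathcal X_T$, so that $b(j)=\delta_{ij}$. The $(W-1)$-th difference of $b$ across the window has modulus at least one. It annihilates the contribution of every $f^{[k]}$ with $k<W$. Therefore $1\le C(2/e)^W\|f\|_{\mathcal H}$.

### B.3 Lower bounds in Theorem 1

**One layer.** Here $f$ depends only on the last letter and the letter counts. These do not determine $x_i$ when $T\ge4$.

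**Every depth.** We may assume that $T$ is large. Take $\pi$ uniform on $\{0,1\}$. If $\|f-\mathbf 1[x_i=1]\|_2\le1/3$, then $\mathbb E fg_i\ge1/6$ and $\|f\|_2\le4/3$. By (3),
$$\log(T+\|f\|_{\mathcal H})\ge c\Lambda_3.$$
This settles $L\ge3$. It also settles $L=2$ for $i<3T/4$, where $\Lambda_2\le2\Lambda_3$.

**Two layers and $i\ge3T/4$.** Let $f$ have accuracy $1/3$ and norm $M$.

*Step 1: reduction to a polynomial in $1/j$.* For $k\ge2$, let $x^*_k=1$ if $k\equiv i\pmod2$, and $x^*_k=0$ otherwise. For $j\equiv i\pmod 2$ with $3\le j<T$, let $x^{(j)}$ be $x^*$ with letters $j-1$ and $j$ exchanged. Then $x^{(j)}_i=1-\delta_{ij}$.

The exchange preserves the last letter and the final value of $m^1$. It changes only two summands of $m^2$. In either word, the values of $m^1$ at lengths $j-1$ and $j$ have the forms
$$\frac{\alpha+\beta j}{j-1},\qquad\frac{\alpha'+\beta j}{j},\qquad\beta=\tfrac12\big(G_1(0)+G_1(1)\big),$$
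with $\alpha,\alpha'$ bounded and independent of $j$. These are holomorphic in $u=1/j$ near zero, and their value $\beta$ at zero is a limit of reachable states. Hence
$$m^2(x^{(j)})=m^2(x^*)+\Delta(1/j)/T,$$
where $\Delta$ is holomorphic and bounded by $4B$ on a fixed disc $|u|\le r'$. Consequently $f(x^{(j)})=F(1/j)$, with $F$ holomorphic and bounded by $BM$ on that disc.

Consider the polynomial
$$H(y)=\Pr\big[\mathrm{Bin}(n,(3y+1)/5)>n/2\big],\qquad n=\lceil100\ell\rceil.$$
By Hoeffding's inequality, it maps $[b-\frac13,b+\frac13]$ to within $T^{-2}$ of $b$, for $b=0,1$. Its coefficients are $e^{O(\ell)}$. Truncating the Taylor series of $1-H\circ F$ gives a real polynomial $q$ of degree at most $D=\lceil C\ell\log(2+M)\rceil$ such that
$$|q(1/j)-\delta_{ij}|\le2T^{-2}\quad\text{on }\mathcal J=\{j\equiv i\ (\mathrm{mod}\ 2):\ j_0\le j<T\},$$
where $j_0$ is a constant.

*Step 2: growth near zero.* We may assume $D\le cT$, since otherwise the theorem follows. We show that
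$$\max_{|u|\le4/T}|q(u)|\le\exp\big(C\ell(1+D^{3/2}/\sqrt T)\big).\tag4$$

Put $K=C_2D^3$ with $C_2$ large, $a_0=\lceil\sqrt{2K/T}\rceil\le D$, and $n=a_0+D$. For each integer $a\in[a_0,n]$, choose $j_a\in\mathcal J$ within $1$ of $K/a^2$. The numbers $y_a=K/j_a$ satisfy $|y_a-a^2|\le2a^4/K\le a/2$. So
$$y_b\le b^2\Big(1+\frac1{2b}\Big),\qquad|y_a-y_b|\ge|a^2-b^2|\Big(1-\frac1{2|a-b|}\Big).$$
For $|u|\le4/T$ we have $|Ku|\le2a_0^2$. The Lagrange basis polynomials for these $D+1$ nodes therefore obey
$$\prod_{b\ne a}\frac{|Ku-y_b|}{|y_a-y_b|}\le n^C\prod_b\Big(1+\frac{2a_0^2}{b^2}\Big)\prod_{b\ne a}\frac{b^2}{|a^2-b^2|},$$
with all products over $a_0\le b\le n$.

The first product on the right is at most $e^{4a_0}$. If the second ran over $1\le b\le n$, it would equal $2\,n!^2/((n-a)!\,(n+a)!)\le2$. Removing the factors with $b<a_0$ multiplies it by at most $n^{2a_0}$. Since $|q|\le2$ at the nodes, (4) follows.

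*Step 3: return to polynomials in $j$.* The function $q(1/z)$ obeys the bound (4) on $|z-T|\le3T/4$. On $[T/2,T]$ it is thus within $T^{-2}$ of a Taylor polynomial of degree $C\ell(1+D^{3/2}/\sqrt T)$.

Apply Lemma 3 on the progression $\mathcal J\cap[T/2,T]$, for which $W\asymp T$ and $d\ge c(T-i)$. This gives
$$\ell\big(1+D^{3/2}/\sqrt T\big)\ge c\sqrt{T(T-i)}.$$
Hence $D\ge c\,\ell^{-2/3}T^{2/3}(T-i)^{1/3}$, and so $\log(2+M)\ge c\,\ell^{-5/3}\Lambda_2$. ∎

## Appendix C. Upper Bounds

Let $\mathcal H_s$ be the RKHS of $\Sigma_s$, with norm $\|\cdot\|_s$. By (1), these norms do not increase with $s$, and
$$\|h\|_{\mathcal H}\le\|h\|_L,\qquad\|1\|_{1/2}\le1,\qquad\|A(h/\nu_l)\|_{l+1/2}\le\|h\|_l,\qquad1\le\nu_s\le C.$$
The indicators $e_a=\mathbf 1[\mathrm{last}=a]$ have $\|e_a\|_0=1$. Since $\nu_0=1$, the function $u=Ae_\vdash=1/|w|$ has $\|u\|_{1/2}\le1$.

### C.1 Three tools

**Lemma 4 (Polynomials in features).** *Let $g_1,\dots,g_k\in\mathcal H_{l-1/2}$, and let $P=\sum_\alpha p_\alpha z^\alpha$. Suppose that $Z\ge\max(1,\deg P)$ and*
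$$\sum_\alpha|p_\alpha|\prod_t\|g_t\|_{l-1/2}^{\alpha_t}\le e^Z.$$
*Then $P(g)$ and $A[P(g)]$ have uniform $e^{-Z}$-approximations of norm at most $e^{CZ}$ in $\mathcal H_l$ and $\mathcal H_{l+1/2}$, respectively.*

*Proof.* It suffices to approximate, to accuracy $e^{-2Z}$, a product of $d\le Z$ functions of norm at most one. Write $\nu=\nu_{l-1/2}$, so that $|g_t/\nu|\le1$.

The coefficients of $\kappa((1+s)/2)$ are nonnegative, and that of $s^n$ is at least $2^{-n-1}(\kappa_n+\kappa_{n+1})\ge c^{n+1}$. Thus $\Sigma_l\succeq c^{n+1}\hat\Sigma_{l-1/2}^{\,n}$. Any product of $n$ functions $g/\nu$ with $\|g\|_{l-1/2}\le1$ therefore has $\mathcal H_l$-norm at most $C^{n+1}$.

One such function is $y=1/\nu$, whose values lie in $[y_0,1]$ for a constant $y_0>0$. Since $\nu_l^2=\nu^2+\kappa(1)$,
$$\prod g_t=y^{-d}\prod\frac{g_t}\nu,\qquad\nu_l\prod g_t=y^{-d-1}\sqrt{1+\kappa(1)y^2}\,\prod\frac{g_t}\nu.$$
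Both prefactors are holomorphic for $\operatorname{Re}y>0$ and bounded by $C^{d+1}$ on $|y-1|\le1-y_0/2$. Their Taylor polynomials at $1$ of degree $O(Z)$ have error at most $e^{-2Z}$ on $[y_0,1]$, and coefficients $e^{O(Z)}$.

The first identity gives the approximation in $\mathcal H_l$. For the other, apply $h\mapsto A(h/\nu_l)$ to the approximation from the second identity. ∎

For bounded $T$, Lemma 4 and Lagrange interpolation in $u$ already give the upper bounds. We assume from now on that $T$ is large.

**Lemma 5 (Isolating a point).** *Let $I=[\alpha,\beta]$, $t_*\in I$, $S\subset I$ and $R\ge1$. Suppose that*
$$\big|\sqrt{t-\alpha}-\sqrt{t_*-\alpha}\big|\ge\sqrt{\beta-\alpha}/R\quad\text{for all }t\in S.$$
*Then some polynomial $q$ of degree at most $CR\ell$ has $q(t_*)=1$, $|q|\le T^{-10}$ on $S$, and $|q|\le2$ on $I$.*

*Proof.* Write $t=\alpha+(\beta-\alpha)\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. On $S$, both $\theta-\theta_*$ and $\theta+\theta_*$ are at distance at least $2/R$ from $2\pi\mathbb Z$. With $n=\lceil2\pi R\rceil$, the trigonometric polynomial
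$$E(\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^{2s}$$
is at most $16^{-s}$ at such arguments. Take $s=\lceil5\ell\rceil$ and
$$q=\frac{E(\theta-\theta_*)+E(\theta+\theta_*)}{1+E(2\theta_*)}.$$
This is even in $\theta$, so it is a polynomial in $t$. ∎

In our applications, $I\subset[0,T]$, $|I|\ge T^{-2}$, and $D=\deg q\le T^2$. Markov's inequality gives $|q^{(k)}|\le2(2D^2/|I|)^k$ on $I$. So the coefficients of $q$ are $e^{O(D\ell)}$, and moving an argument in $I$ by $O(e^{-\ell^2})$ changes $q$ by at most $T^{-10}$.

**Lemma 6 (Recovering the position).** *Put $\mu=1/\lceil\ell\rceil$. There are $v\in\mathcal H_{3/2}$ and polynomials $P_1,P_2$ such that, on every word of length $j\le T$,*
$$|P_1(u,v)-j^{-\mu}|\le e^{-\ell^2},\qquad|P_2(u,v)-j|\le e^{-\ell^2}.$$
*The degrees are at most $\ell^C$. The coefficients and $\|v\|_{3/2}$ are at most $\exp(\ell^C)$.*

*Proof.* Let $n=\lceil\ell^4\rceil$. Let $S$ be a sum of independent exponential variables: one of rate $\mu$, and $a$ of rate $a$ for each $a=1,\dots,n$. The Laplace transform of $z\mapsto\Pr(S>z)$ is
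$$\frac1s\Big(1-\frac\mu{\mu+s}\prod_{a\le n}\Big(\frac a{a+s}\Big)^a\Big).$$
Partial fractions give
$$\Pr(S>z)=\gamma e^{-\mu z}+\sum_{a\le n}\sum_{0\le b<a}\gamma_{ab}z^be^{-az},\qquad\gamma=\prod_{a\le n}(1-\mu/a)^{-a}\ge e^{\mu n}.$$
Cauchy's formula on $|s+a|=1/4$ gives $|\gamma_{ab}|\le\exp(Cn^2\log n)$.

Set $z=\log j$ and $v_0=(\log j)/j$, so that $z^be^{-az}=u^{a-b}v_0^b$. A probability lies in $[0,1]$, so
$$P_1(u,v_0)=-\gamma^{-1}\sum_{a,b}\gamma_{ab}u^{a-b}v_0^b$$
is within $e^{-\mu n}\le e^{-c\ell^3}$ of $\omega=j^{-\mu}\in[1/e,1]$.

Next, $j=\omega^{-\lceil\ell\rceil}$. The Taylor polynomial of this function at $\omega=1$, of degree $O(\ell^2)$, has error at most $e^{-2\ell^2}$ on $[1/e,1]$ and coefficients $e^{O(\ell^2)}$. Composing it with $P_1$ gives $P_2$.

It remains to approximate $v_0$. Telescoping $\log(j/(j-1))$ gives
$$v_0=A\Big[(1-e_\vdash)\sum_{k\ge1}u^k/k\Big],$$
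where the bracket is read as zero at length one. At all other lengths $u\le1/2$. Truncation and Lemma 4 give $v$ with error $O(2^{-Z})$ and norm $e^{CZ}$. The polynomials $P_1,P_2$ have Lipschitz constants $\exp(\ell^C)$ on $[-1,1]^2$, so a sufficiently large power $Z$ of $\ell$ completes the proof. ∎

### C.2 Upper bounds in Theorem 1

**Two layers.** Put $J=\lceil\Lambda_2/2\rceil$. Apply Lemma 5 with $I=[1/T,1/J]$, $t_*=1/i$ and $S=\{1/j:J\le j\le T,\ j\ne i\}$. The smallest gap between square roots occurs at $j=i\pm1$, and is at least
$$\frac{c\,i^{-2}}{\sqrt{(T-i)/(iT)}}=c\Lambda_2^{-3/2}.$$
Since $|I|\le2/\Lambda_2$, we obtain $q$ of degree $O(\ell\Lambda_2)$.

To remove the positions below $J$, put $n=\sum_{1\le k<J}k/(i-k)\le J$ and
$$p(u)=(iu)^{\lceil n\rceil}\prod_{1\le k<J}\Big(1-\frac k{i-k}(iu-1)\Big).$$
Then $p(1/i)=1$, and $p(1/k)=0$ for $k<J$. On $I$ the factors are nonnegative, and their product is at most $e^{-n(iu-1)}\le(iu)^{-n}$. Hence $0\le p\le T$ on $I$.

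It follows that $|(pq)(1/j)-\delta_{ij}|\le T^{-9}$ for all $j\le T$. So $A[T\,e_1\,(pq)(u)]$ is within $T^{-8}$ of $\mathbf 1[x_i=1]$ on $\mathcal X_T$. Lemma 4, with $l=1$ and $Z=C\ell^2\Lambda_2$, gives the required function in $\mathcal H_{3/2}$.

**Three or more layers.** Put $t_j=j^{-\mu}$ and $I=[t_T,1]$. Then
$$|t_{i\pm1}-t_i|\ge c\mu/i,\qquad t_{i-1}-t_T\le\mu\log\frac T{i-1}\le C\,\frac{T-i}T.$$
Lemma 5 therefore isolates $t_i$ from the other $t_j$ with $R=C\ell\Lambda_3$. By Lemma 6, $A[T\,e_1\,q(P_1(u,v))]$ is within $2T^{-9}$ of $\mathbf 1[x_i=1]$. Lemma 4, with $l=2$ and $Z=\ell^C\Lambda_3$, gives the required function in $\mathcal H_{5/2}$. ∎

### C.3 Upper bound in Theorem 2

Lemma 5 on $[0,T]$ gives a polynomial $q$ of degree $O(\ell\sqrt T)$ that isolates $1$ from the other integers. Expand $q(t-t')=\sum_bq_b(t)\,t'^b$. Put $\tilde t=P_2(u,v)$, and let $\chi$ act on the last letter. On a word of length $k\le T$,
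$$\tilde t\,\sum_bq_b(\tilde t)\,A[\chi\tilde t^{\,b}]=\chi(w_{k-1})+O(T^{-8}),$$
where $\chi(w_0)=0$.

Lemma 4, with $l=2$ and $Z=\ell^C\sqrt T$, replaces each $A[\chi\tilde t^{\,b}]$ by some $h_b\in\mathcal H_{5/2}$ of norm $e^{CZ}$. For $C$ large, the displayed error bound is preserved.

The polynomial $T(T-2)^{-1/2}\chi\,\tilde t\sum_bq_b(\tilde t)h_b$ is linear in the $h_b$. It therefore satisfies the hypothesis of Lemma 4 with $l=3$ and $Z=\ell^{C'}\sqrt T$. Its prefix average is $g_{\rm bi}+O(T^{-7})$ on $\mathcal X_T$, which gives the required function in $\mathcal H_{7/2}$. ∎

## Appendix D. Early Stopping

Put $F_\tau=f_\tau-f_{\rm PT}$ and $Y_n'=Y_n-f_{\rm PT}(X_n)$. Let $\hat R(h)=N^{-1}\sum_n(h(X_n)-Y'_n)^2$. We use three standard facts, valid for $h\in\mathcal H$ and $\tau\ge1$:
$$\hat R(F_\tau)\le\hat R(h)+\frac{\|h\|_{\mathcal H}^2}{\epsilon\tau},\qquad\|F_\tau\|_{\mathcal H}^2\le\epsilon\tau\hat R(0),\qquad\|F_\tau\|_{\mathcal H}\le\|h\|_{\mathcal H}\ \text{ if }\hat R(h)=0.\tag5$$
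The first is the usual bound for gradient descent on a smooth convex function. The others follow by diagonalizing the empirical kernel matrix, since $(1-(1-\epsilon\lambda)^\tau)^2/\lambda\le\min(\epsilon\tau,1/\lambda)$.

### D.1 Proof of Corollary 1

By (5), $\|F_\tau\|_{\mathcal H}^2\le4\epsilon\tau$. For the lower bound, apply Appendix B.3 to a sample on which the risk is at most $T^{-2}$. Use uniform random text, except when $L=2$ and $i\ge3T/4$. In that case use the uniform law on the words $x^{(j)}$. The error on each such word is then at most $T^{-1/2}$, and the argument used accuracy only on these words.

For the upper bound, take $h$ from Theorem 1 with accuracy $T^{-2}$. The empirical means of $\xi\otimes\xi$, $Y'\xi$ and $Y'^2$ have expected Hilbert-norm error $O(N^{-1/2})$. So the expected uniform deviation of $\hat R$ on the ball $\|f\|_{\mathcal H}^2\le4\epsilon\tau$ is $O(\tau/\sqrt N)$. Therefore
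$$\mathbb E\|F_\tau-g\|_2^2\le T^{-4}+\frac{\|h\|_{\mathcal H}^2}{\epsilon\tau}+\frac{C\tau}{\sqrt N}.$$
Choose $\tau=\lceil4T^2\|h\|_{\mathcal H}^2/\epsilon\rceil$ and $N=\lceil(4C\tau T^2)^2\rceil$. ∎

### D.2 Proof of Corollary 2

Since $\hat R(0)\le CT$, part (a) follows from (5) and Theorem 2.

For part (b), let $k=\lceil C\log(NT)\rceil$. We may assume $k\le T$, since otherwise the claim is vacuous. By a union bound, with probability at least $1-1/T$ the samples have distinct prefixes of length $k$. On this event we construct an interpolant of small norm.

For $j\le k$ and a large integer constant $C_3$, put
$$p_j(u)=(ju)^{C_3k}\prod_{1\le s\le2k,\ s\ne j}\frac{1-su}{1-s/j}.$$
Then $p_j(1/t)=\delta_{jt}$ for $t\le2k$. For $t>2k$,
$$|p_j(1/t)|\le\frac{2^{-C_3k}j^{2k-1}}{(j-1)!\,(2k-j)!}\le2^{-C_3k}e^{2k}.$$

Let $d_n(x)$ be the Hamming distance between the length-$k$ prefixes of $x$ and $X_n$. Apply Lemma 4 to $A\big[T\sum_{j\le k}(1-e_{X_{n,j}})p_j(u)\big]$. This gives $\tilde d_n\in\mathcal H_{3/2}$ of norm $e^{O(k\log k)}$ with $|\tilde d_n-d_n|\le e^{-10k}$ on $\mathcal X_T$.

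The polynomial $\prod_{s=1}^k(1-z/s)$ has derivative at most $2k4^k$ in modulus on $[-1,k+1]$. Evaluate it at $\tilde d_n$ and apply Lemma 4 again. We obtain $h_n\in\mathcal H_2$ of norm $e^{O(k^2\log k)}$ with
$$|h_n(X_{n'})-\delta_{nn'}|\le\frac1{2N}.$$

The matrix $(h_n(X_{n'}))$ is within $1/2$ of the identity in operator norm. Some linear combination of the $h_n$ therefore interpolates $Y'$ and has norm $e^{O(k^2\log k)}$. By (5), every $F_\tau$ obeys the same norm bound. Since $\log k\le\ell$, Theorem 2 gives the claim. ∎
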